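# Incomplete LU Preconditioners with Random Ordering for Large Sparse Coercive Systems: Nearly Linear Cost in Two and Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A convergence theorem for truncated trust region methods assumes that $\|I-AC^{-1}\|<1$, where $A$ approximates the Jacobian matrix and $C$ is, in practice, an incomplete LU decomposition. We study the cost of meeting this condition. The matrix $A$ of order $n$ need not be symmetric or diagonally dominant. We assume that it is positive definite with a bounded sector constant, that it satisfies a discrete Sobolev inequality with an at most polylogarithmic constant, and that its graph has growth of order $d\ge2$. We apply the classical decomposition that keeps the largest entries of each pivot row and column, using a random ordering and a prescribed number of entries per step. In exact arithmetic and with high probability, it meets the condition with $n^{\max(1,2-4/d)}$ nonzero entries and $n^{\max(1,3-6/d)}$ operations, up to logarithmic factors. The cost is therefore nearly linear for coercive second-order finite element problems on quasi-uniform meshes in two and three dimensions. For a periodic model problem, we prove that no ordering and no dropping rule for the unmodified decomposition can improve either exponent.

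**Keywords**

Incomplete LU decomposition, preconditioning, random ordering, nonsymmetric linear systems, trust region methods, lower bounds

**AMS classification.** 65F08, 65F50, 65H10

## 1 Introduction

Let $A$ be a real sparse matrix of order $n\ge2$ which approximates the Jacobian matrix of a system of nonlinear equations, and let $f$ be the current residual. Each iteration of an inexact trust region method requires an approximate solution of

$$As+f=0. \tag{1.1}$$

Lukšan and Vlček (Ref.1) proved global convergence of such methods with transpose-free inner iterations, provided that a preconditioner $C$ satisfies

$$\|I-AC^{-1}\|\le\varepsilon<1. \tag{1.2}$$

They used an incomplete LU (ILU) decomposition and found that one solve with $C$ sufficed in 90% of the iterations, but they had to leave (1.2) as a hypothesis. We ask how much an ILU decomposition satisfying (1.2) must cost. We use the following assumptions.

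**A1:** The absolute row and column sums of $A$ are at most 1, $\|v\|_A^2:=v^TAv>0$ for $v\ne0$, and

$$|u^TAv|\le\omega\|u\|_A\|v\|_A\quad\forall u,v\in\mathcal R^n.$$

**A2:** A discrete Sobolev inequality holds, i.e.

$$\max_i v_i^2\le\chi\,v^TAv\quad\forall v\in\mathcal R^n.$$

**A3:** In the graph which joins $i$ and $j$ when $a_{ij}\neq0$ or $a_{ji}\ne0$, each ball of radius $R\ge1$ contains at most $\gamma R^d$ vertices, where $d\ge2$.

The first part of A1 is only a scaling, and necessarily $\omega,\chi\ge1$. With $H=(A+A^T)/2$, assumption A2 says that the diagonal entries of $H^{-1}$ are at most $\chi$. It implies

$$v^TAv\ge\frac{\|v\|^2}{n\chi},\qquad\|A^{-1}\|\le n\chi, \tag{1.3}$$

and it allows the condition number to grow with $n$. For the elliptic problems of Corollary 1, $\chi=O(1)$ if $d=3$ and $\chi=O(\ln n)$ if $d=2$.

For fixed $\omega,\gamma,d$ and polylogarithmic $\chi$, we obtain the second row of the following table. Logarithmic factors are omitted.

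| | nonzero entries | operations |
|---|---|---|
| Exact LU on a grid, nested dissection (Refs.2-3) | $n^{2-2/d}$ | $n^{3-3/d}$ |
| ILU satisfying (1.2), random ordering | $n^{\max(1,\,2-4/d)}$ | $n^{\max(1,\,3-6/d)}$ |

Thus discarding small entries halves the dimension in the exponents. We also prove that unmodified ILU decompositions can do no better on this class.

The classical existence theory of ILU decompositions concerns M-matrices and H-matrices (Refs.4-5). For model problems with mesh size $h$, diagonal modification reduces the condition number to $O(h^{-1})$ (Ref.6), and recursive red-black orderings reduce it to $O(n^{0.153})$ in two dimensions (Ref.7). Almost mesh-independent convergence with level-dependent dropping was observed in Ref.8. Random orderings performed poorly in the experiments of Ref.9, where little fill was allowed.

The closest work is that of Schäfer, Sullivan and Owhadi (Ref.10). They proved that Cholesky factors of symmetric elliptic problems are nearly sparse in a multiscale ordering, because the coarse variables screen the fine ones. We use this idea. For second-order problems with $d\ge2$, their theory requires a change to a multiresolution basis, and their stability proof uses a supernodal multicolor ordering with a geometric pattern. Random elimination order was used in Refs.11-12 to obtain nearly linear decompositions of undirected and Eulerian graph Laplacians. There the fill is sampled and reweighted rather than discarded. Hierarchical LU decompositions (Ref.13) use low-rank blocks instead of sparse factors. Fast solvers for elliptic problems are thus known. To our knowledge, a nearly linear bound has not been proved before for the ordinary ILU decomposition of the given matrix, even for the three-dimensional Poisson equation.

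In Section 2, we state the algorithm and prove that random ordering limits the propagation of dropping errors. Section 3 contains the main result (Theorem 2) and its consequences for finite elements and trust region methods. The lower bounds are proved in Section 4. All results assume exact arithmetic. The powers of the logarithms are large, and the constants are not uniform in $\omega$, so we make no claim about practical timings or convection-dominated limits.

Remark on notation: $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product. The letter $c$ denotes positive constants which can change from line to line. They depend only on $\omega$ in Section 2, on $\omega,\gamma,d$ in Theorem 2, and on $d$ in Section 4.

## 2 Incomplete LU decompositions

**Definition 1** *An ILU decomposition is obtained by the following process. Set $\tilde S_n=A$. For $m=n,\dots,1$, choose one of the $m$ remaining indices as the pivot, place it first, and write*

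$$\tilde S_m=\begin{bmatrix}\tilde a&\tilde r^T\\ \tilde b&\tilde M\end{bmatrix}.$$

*If $\tilde a=0$, the process breaks down. Otherwise form $\hat b,\hat r$ by replacing some entries of $\tilde b,\tilde r$ by zeros. Take $(1,\hat b^T/\tilde a)^T$ as the next column of $L$ and $(\tilde a,\hat r^T)$ as the next row of $U$, and set*

$$\tilde S_{m-1}=\tilde M-\hat b\hat r^T/\tilde a. \tag{2.1}$$

*The preconditioner $C$ is $LU$, written in the original numbering. If $l_i$ and $u_i$ count the nonzero entries in the column of $L$ and the row of $U$ with pivot $i$, we put*

$$\mathrm{size}=\sum_i(l_i+u_i),\qquad\mathrm{work}=\sum_il_iu_i.$$

By (2.1), the matrix $A-C$ consists exactly of the discarded entries, each in its own position. We use the dropping rule familiar from Refs.14-15.

**Algorithm 1**

**Data:** A matrix $A$ and nonnegative integers $q_1,\dots,q_n$.

**Step 1:** Ordering: Choose the sequence of pivots uniformly at random among all permutations.

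**Step 2:** Elimination: Carry out the process of Definition 1. When $m$ indices remain, keep the $q_m$ entries of largest magnitude in each of $\tilde b$ and $\tilde r$ (all entries, if there are fewer). Resolve ties by the original numbering.

The algorithm needs $O(\mathrm{nnz}(A)+\mathrm{work})$ operations, where $\mathrm{nnz}(A)$ is the number of nonzero entries of $A$. Indeed, each entry and each update can be stored in a list belonging to the earlier of its two indices. This list is summed when that index becomes the pivot, and the largest entries are selected in linear time.

For a nonempty index set $\mathcal I$ with complement $\mathcal F$, we denote the exact Schur complement by

$$S(\mathcal I)=A_{\mathcal{II}}-A_{\mathcal{IF}}A_{\mathcal{FF}}^{-1}A_{\mathcal{FI}}.$$

**Lemma 1** *Let A1 - A2 hold, $S=S(\mathcal I)$ and $i\in\mathcal I$. Then*

$$\|S\|\le\omega^3,\qquad s_{ii}\ge1/\chi,\qquad\max(\|Se_i\|,\|S^Te_i\|)\le\omega^2\sqrt{s_{ii}}.$$

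**Proof** For a vector $v$ indexed by $\mathcal I$, let $v^0$ be its extension by zero and $v^*$ its extension by $-A_{\mathcal{FF}}^{-1}A_{\mathcal{FI}}v$. The vector $Av^*$ equals $Sv$ on $\mathcal I$ and vanishes on $\mathcal F$. Since $\|A\|\le1$, we have

$$\|v^*\|_A^2=v^TSv=(v^0)^TAv^*\le\omega\|v\|\|v^*\|_A,$$

so that $\|v^*\|_A\le\omega\|v\|$. Moreover, $|u^TSv|=|(u^*)^TAv^*|\le\omega\|u^*\|_A\|v^*\|_A$, and $s_{ii}=\|e_i^*\|_A^2\ge1/\chi$ by A2. All three assertions follow. □

Let $\mathcal I_m$ be the set of the last $m$ pivots, and let $S_m=S(\mathcal I_m)$. Partition $S_m$ in the same way as $\tilde S_m$, with pivot $a$, column $b$ and row $r^T$. Let $\sigma_q(v)$ be the distance from $v$ to the set of vectors having at most $q$ nonzero entries. We call step $m$ *$\theta$-compressible* if

$$\sigma_{q_m}(b)\le\theta,\qquad\sigma_{q_m}(r)\le\theta.$$

This is a property of the exact factors. The next theorem transfers it to the computed ones. It does not use A3.

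**Theorem 1** *Let A1 - A2 hold and $0<\delta<1$. There is a constant $c_1\ge1$, depending only on $\omega$, with the following property. Let*

$$\Gamma=n^{c_1\chi^2}\delta^{-1/2},\qquad0<\theta\le1/(\chi\Gamma).$$

*Then, with probability at least $1-\delta$, either some step is not $\theta$-compressible, or Algorithm 1 does not break down and $\|A-C\|_F\le\Gamma\theta$.*

**Proof** (a) Fix $m\ge2$ and the first $n-m$ pivots. Suppose that $X=X_m:=\tilde S_m-S_m$ is defined and that $\|X\|_F\le1/(2\chi)$. Note that also $\theta\le1/(2\chi)$. Put

$$Z^2=\|X\|_F^2+n\theta^2,\qquad z_i=\theta+2\|Xe_i\|+2\|X^Te_i\|,\quad i\in\mathcal I_m,$$

so that $\sum_iz_i^2\le24Z^2$.

Consider a choice $i$ of the next pivot for which the step is $\theta$-compressible. The function $\sigma_q$ has Lipschitz constant 1. Hence

$$\|\hat b-\tilde b\|=\sigma_{q_m}(\tilde b)\le\theta+\|\tilde b-b\|,\qquad\|\hat r-\tilde r\|\le\theta+\|\tilde r-r\|. \tag{2.2}$$

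Therefore $x=\hat b-b$, $y=\hat r-r$ and $\xi=\tilde a-a$ satisfy $\|x\|,\|y\|,|\xi|\le z_i$. Lemma 1 gives

$$\tilde a\ge\frac a2\ge\frac1{2\chi},\qquad z_i\le\frac3\chi\le3\sqrt a,\qquad\|b\|,\|r\|\le\omega^2\sqrt a. \tag{2.3}$$

Let $X'$ be $X$ without row and column $i$. Subtracting the exact elimination step from (2.1), we obtain

$$X_{m-1}=X'+W,\qquad W=-\frac{bw^T+xr^T+xy^T}{\tilde a},\qquad w=y-\frac\xi ar.$$

By (2.3), $\|w\|\le2\omega^2\sqrt\chi\,z_i$ and

$$\|W\|_F\le c\chi z_i. \tag{2.4}$$

Let $S^\circ$ be the off-diagonal part of $S_m$. The vectors $b$ and $r$, extended by a zero in position $i$, are $S^\circ e_i$ and $(S^\circ)^Te_i$. Consequently,

$$|\langle X',W\rangle|\le c\chi^{3/2}z_i\left(\|X^TS^\circ e_i\|+\|X(S^\circ)^Te_i\|+z_i\right). \tag{2.5}$$

(b) We now sum over the possible pivots. Since $\|S^\circ\|\le2\omega^3$,

$$\sum_{i\in\mathcal I_m}\|X^TS^\circ e_i\|^2=\|X^TS^\circ\|_F^2\le4\omega^6Z^2,$$

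and the same bound holds for $X(S^\circ)^T$. Thus (2.4), (2.5) and the Cauchy-Schwarz inequality imply

$$\sum_i\left(2|\langle X',W\rangle|+\|W\|_F^2\right)\le c_0\chi^2Z^2, \tag{2.6}$$

where the sum runs over the $\theta$-compressible choices and $c_0$ depends only on $\omega$.

(c) Let $\mathcal E_m$ be the event that, for each $j=n,\dots,m+1$, step $j$ is $\theta$-compressible and $\|X_j\|_F\le1/(2\chi)$. This event depends only on the first $n-m$ pivots, and $X_m$ is defined on it by (2.3). Set $Z_m^2=\|X_m\|_F^2+n\theta^2$ on $\mathcal E_m$, and $Z_m=0$ elsewhere. The next pivot is uniform in $\mathcal I_m$ and $\|X'\|_F\le\|X\|_F$, so (2.6) yields

$$\mathbb E Z_{m-1}^2\le\left(1+\frac{c_0\chi^2}m\right)\mathbb EZ_m^2,\qquad m\ge2.$$

Since $Z_n^2=n\theta^2$, we get $\mathbb EZ_m^2\le n^{1+c_0\chi^2}\theta^2$ for all $m\ge1$. Take $c_1=2+c_0/2$. By the Markov inequality, with probability at least $1-\delta$,

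$$\sum_{m=1}^nZ_m^2\le n^{2+c_0\chi^2}\theta^2/\delta\le\Gamma^2\theta^2/4. \tag{2.7}$$

Suppose that (2.7) holds and that all steps are $\theta$-compressible. Then $Z_m\le1/(2\chi)$ for all $m$. By induction, all the events $\mathcal E_m$ occur and every pivot is at least $1/(2\chi)$. By (2.2), the squares of the entries discarded in step $m$ sum to at most $4\theta^2+2\|X_m\|_F^2\le2Z_m^2$. The assertion follows from (2.7). □

For bounded $\omega$ and $\chi$, the amplification factor $\Gamma$ is polynomial in $n$. In a fixed ordering it can be exponential, even for well-conditioned symmetric matrices.

**Example 1** Let $n$ be large and even, and let $\rho=3/4$. Let $B$ be the lower triangular Toeplitz matrix of order $n-1$ with diagonals $1,3\rho,3\rho^2,\rho^3$, so that $\|B^{-1}\|\le(1-\rho)^{-3}=64$. For small $\eta>0$, the matrix

$$A=\begin{bmatrix}BB^T&\eta e_1\\ \eta e_1^T&1\end{bmatrix}$$

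satisfies A1 - A2 with absolute constants after scaling. Use the natural order, keeping four entries for odd pivots and three for even pivots. All steps are $64\eta$-compressible.

The computed column $k\le n-4$ contains $3\rho,3\rho^2,\rho^3$ and an entry $w_k$ in the last row, where $w_1=\eta$ and $w_2=-3\rho\eta$. As long as the even-numbered $w_k$ are smaller than $\rho^3$ in magnitude, they are discarded. Then $w_k=-3\rho^2w_{k-2}$ for odd $k\ge3$, and $w_k=8\rho^3w_{k-3}$ for even $k\ge4$. Choose $\eta$ so that $|w_{n-4}|=1/4$. An entry of magnitude $1/4$ is then discarded, although $\eta=O((27/16)^{-n/2})$.

## 3 Construction of well-preconditioned matrices

It remains to show that the exact factors are compressible. We use the matrix Chernoff inequality for sampling without replacement (Ref.16, Theorem 2.2) in the following form. Let $Y_1,\dots,Y_n$ be positive semidefinite matrices of order $n$ with $\sum_iY_i=I$ and $\|Y_i\|\le\beta$. If $\mathcal I$ is a uniformly random set of $m$ indices and $p=m/n$, then

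$$\mathbb P\Big(\lambda_{\min}\Big(\sum_{i\in\mathcal I}Y_i\Big)\le\frac p2\Big)\le ne^{-p/(8\beta)}. \tag{3.1}$$

The next lemma adapts an argument used for column sampling of kernel matrices (see Ref.17), the kernel being $H^{-1}$.

**Lemma 2** *Let A1 - A2 hold, $\Lambda\ge1$ and $\lambda=m/(16\chi\Lambda n)$. Let $\mathcal I$ be a uniformly random set of $m\ge1$ indices. Then, with probability at least $1-ne^{-\Lambda}$,*

$$v^TAv\ge\lambda\|v\|^2\quad\text{for all }v\text{ vanishing on }\mathcal I. \tag{3.2}$$

**Proof** If $m\le16\Lambda$, then (3.2) follows from (1.3). Otherwise put

$$G=(H+\lambda I)^{-1/2},\qquad Y_i=G(H/n+\lambda e_ie_i^T)G.$$

These matrices sum to $I$, and A2 gives $\|Y_i\|\le1/n+\lambda\chi\le p/(8\Lambda)$. By (3.1), with the stated probability,

$$p\,v^THv+\lambda\sum_{i\in\mathcal I}v_i^2\ge\frac p2\left(v^THv+\lambda\|v\|^2\right)\quad\forall v\in\mathcal R^n.$$

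For vectors vanishing on $\mathcal I$, this is (3.2). □

We now use the exponential weights of Combes and Thomas (Ref.18). We need a decay rate of order $\sqrt\lambda$ rather than $\lambda$. Part (a) of the proof secures this rate for nonsymmetric matrices.

**Lemma 3** *Let A1 and (3.2) hold with $0<\lambda\le1$, and let $S=S(\mathcal I)$, $i\in\mathcal I$ and $R>0$. In each of $Se_i$ and $S^Te_i$, the entries at graph distance greater than $R$ from $i$ form a vector of norm at most*

$$\frac4\lambda\exp\left(-\frac{R\sqrt\lambda}{8\omega}\right).$$

**Proof** (a) Put $\varphi_j=\min(\mathrm{dist}(i,j),R)$ and $\varphi_{jk}=\varphi_j-\varphi_k$, so that $|\varphi_{jk}|\le1$ whenever $a_{jk}\ne0$. Let $v$ vanish on $\mathcal I$, and write $E=v^TAv$ and $t=\sqrt\lambda$. By A1 and (3.2),

$$\sum_{j,k}|a_{jk}v_jv_k|\le\|v\|^2\le E/t^2. \tag{3.3}$$

Define $x_j=v_j\cos t\varphi_j$ and $y_j=v_j\sin t\varphi_j$. Then

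$$\|x\|_A^2+\|y\|_A^2=\sum_{j,k}a_{jk}v_jv_k\cos t\varphi_{jk}\le\frac32E,$$

and A1 gives

$$\Big|\sum_{j,k}a_{jk}v_jv_k\sin t\varphi_{jk}\Big|=|y^TAx-x^TAy|\le2\omega\|x\|_A\|y\|_A\le\frac32\omega E.$$

Using $|\sin z-z|\le|z|^3/6$ and (3.3), we obtain

$$t\,\Big|\sum_{j,k}a_{jk}v_jv_k\varphi_{jk}\Big|\le2\omega E. \tag{3.4}$$

(b) Let $\alpha=t/(8\omega)$, $D=\mathrm{diag}(e^{\alpha\varphi_j})$ and $A'=DAD^{-1}$. Since $|e^z-1-z|\le z^2$ for $|z|\le1$, inequalities (3.3) and (3.4) imply

$$v^TA'v=\sum_{j,k}a_{jk}v_jv_ke^{\alpha\varphi_{jk}}\ge E-\frac E4-\frac E{64}\ge\frac\lambda2\|v\|^2.$$

Hence $\|(A'_{\mathcal{FF}})^{-1}\|\le2/\lambda$. Also $\|A'\|\le e^\alpha$ by A1. The Schur complement of $A'$ is $D_{\mathcal{II}}SD_{\mathcal{II}}^{-1}$ and $\varphi_i=0$, so

$$\|D_{\mathcal{II}}Se_i\|\le e^\alpha+2e^{2\alpha}/\lambda\le4/\lambda.$$

The entries in question carry the weight $e^{\alpha R}$, which proves the assertion for $Se_i$. The same argument applies to $A^T$. □

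When a fraction $p$ of the indices remains, these lemmas confine the pivot column to a ball of radius about $p^{-1/2}$. Only about $p^{1-d/2}$ remaining indices lie in this ball. This determines the choice of $q_m$.

**Theorem 2** *Let A1 - A3 hold, $0<\varepsilon,\delta<1$ and $\Lambda=\ln(4n^2\chi/(\varepsilon\delta))$. There is a constant $c_2\ge2$, depending only on $\omega,\gamma,d$, with the following property. If*

$$q_m=\left\lceil Q\,(n/m)^{d/2-1}\right\rceil,\qquad Q\ge c_2\,\chi^{5d/2}\Lambda^{3d/2}, \tag{3.5}$$

*then, with probability at least $1-\delta$, Algorithm 1 does not break down and*

$$\|I-AC^{-1}\|\le\varepsilon.$$

*For every outcome of the ordering,*

$$\mathrm{size}\le cQ\begin{cases}n,&d<4,\\ n\ln n,&d=4,\\ n^{2-4/d},&d>4,\end{cases}\qquad\quad\mathrm{work}\le cQ^2\begin{cases}n,&d<3,\\ n\ln n,&d=3,\\ n^{3-6/d},&d>3.\end{cases}$$

**Proof** (a) Let $\Gamma$ be the number in Theorem 1 with $\delta/2$ in place of $\delta$. Put

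$$\theta=\frac{\varepsilon}{2n\chi\Gamma},\qquad\lambda_m=\frac m{16\chi\Lambda n},\qquad R_m=\frac{8\omega}{\sqrt{\lambda_m}}\ln\frac4{\lambda_m\theta}.$$

The logarithm is at most $c\chi^2\Lambda$, so

$$1\le R_m\le c\chi^{5/2}\Lambda^{3/2}(n/m)^{1/2}.$$

Each $\mathcal I_m$ is a uniformly random set of $m$ indices. By Lemma 2, (3.2) holds for all the pairs $(\mathcal I_m,\lambda_m)$, except with probability $n^2e^{-\Lambda}$.

Fix $m$ and a ball of radius $R_m$ containing $V\le\gamma R_m^d$ vertices, and put $p=m/n$. If $c_2$ is sufficiently large, then (3.5) gives $q_m\ge6pV$ and $q_m\ge2\Lambda$. The probability that this ball contains at least $q_m$ elements of $\mathcal I_m$ is at most

$$\binom V{q_m}p^{q_m}\le\left(\frac{epV}{q_m}\right)^{q_m}\le2^{-q_m}\le e^{-\Lambda}.$$

There are $n^2$ choices of $m$ and the center. Outside all these exceptional events, Lemma 3 shows that every step is $\theta$-compressible. Their total probability is at most $2n^2e^{-\Lambda}\le\delta/2$.

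(b) By (a) and Theorem 1, with probability at least $1-\delta$ there is no breakdown and $\|A-C\|\le\varepsilon/(2n\chi)$. Then (1.3) gives $\|I-CA^{-1}\|\le\varepsilon/2$, whence

$$\|I-AC^{-1}\|\le\frac{\varepsilon/2}{1-\varepsilon/2}\le\varepsilon.$$

(c) For the pivot $i$ of step $m$, we have

$$l_i,u_i\le\min\left(m,\,3Q(n/m)^{d/2-1}\right).$$

The sum $\sum_{m=1}^n(n/m)^\mu$ is $O(n)$ for $0\le\mu<1$ and $O(n\ln n)$ for $\mu=1$. We use $\mu=d/2-1$ for the size and $\mu=d-2$ for the work.

If $\mu>1$, we split the sum at $m_0=n^{1-2/d}$, for which $(n/m_0)^{d/2-1}=m_0$. For $m\le m_0$ we use $l_i,u_i\le m_0$. For the other steps we use $\sum_{m>m_0}(n/m)^\mu\le c\,m_0(n/m_0)^\mu$. This gives $\mathrm{size}\le cQm_0^2$ when $d>4$, and $\mathrm{work}\le cQ^2m_0^3$ when $d>3$. □

**Corollary 1** *Consider a second-order equation or system in divergence form on a bounded polyhedral domain in $\mathcal R^d$, $d\in\{2,3\}$. Let its coefficients be bounded and measurable, and let its bilinear form be coercive on $H_0^1$, but not necessarily symmetric. Let $A$ be its stiffness matrix for conforming Lagrange elements of fixed degree on a shape-regular quasi-uniform mesh. Fix $k>0$. Then Algorithm 1 with suitable $q_m$ achieves $\|I-AC^{-1}\|\le n^{-k}$ with probability at least $1-n^{-k}$, and*

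$$\begin{aligned}\mathrm{size}&=O(n\ln^{9/2}n),&\mathrm{work}&=O(n\ln^{10}n)&&\text{if }d=3,\\ \mathrm{size}&=O(n\ln^8n),&\mathrm{work}&=O(n\ln^{16}n)&&\text{if }d=2.\end{aligned}$$

**Proof** Algorithm 1 commutes with multiplication of $A$ by a positive scalar. After multiplication by a suitable constant times $h^{2-d}$, assumption A1 holds with $\omega$ equal to the ratio of the continuity and coercivity constants. Moreover, $v^TAv\ge ch^{2-d}\|v_h\|_{H^1}^2$, where $v_h$ is the finite element function with nodal values $v$.

For $d=3$, the inverse and Sobolev inequalities give

$$\|v_h\|_\infty\le ch^{-1/2}\|v_h\|_{L^6}\le ch^{-1/2}\|v_h\|_{H^1}.$$

For $d=2$, we have $\|v_h\|_\infty^2\le c(1+|\ln h|)\|v_h\|_{H^1}^2$ (Ref.19, Chapter 4). Thus A2 holds with $\chi=O(1)$ and $\chi=O(\ln n)$, respectively. A graph ball of radius $R$ lies in a Euclidean ball of radius $cRh$, which gives A3. Now apply Theorem 2 with $\varepsilon=\delta=n^{-k}$ and the smallest admissible $Q$. □

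We return to (1.1). The trust region methods of Ref.1 need a direction vector satisfying

$$\|s\|\le\Delta,\qquad\|s\|<\Delta\Rightarrow\|As+f\|\le\varepsilon\|f\|,\qquad\|f\|-\|As+f\|\ge2\underline\sigma\|As\|, \tag{3.6}$$

where $\Delta>0$ is the radius and $\underline\sigma>0$ is a constant. We obtain it from the first branch of Rule 2 of that paper.

**Corollary 2** *Let a positive multiple of $A$ satisfy A1 - A3 with $2\le d\le3$. Let $f\ne0$ and $0<\varepsilon<1$, and let $Q$ satisfy (3.5) with $\delta=1/2$. Then a vector satisfying (3.6) with $2\underline\sigma=(1-\varepsilon)/(1+\varepsilon)$ can be computed in $O(Q^2n\ln n)$ expected operations, without inner iterations.*

**Proof** Repeat Algorithm 1 with independent orderings until it does not break down and $\tilde s=-C^{-1}f$ satisfies $\|A\tilde s+f\|\le\varepsilon\|f\|$. By Theorem 2, the expected number of trials is at most two. Set $s=\tau\tilde s$, where $\tau=\min(1,\Delta/\|\tilde s\|)$. The first two conditions in (3.6) are immediate. The third follows from

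$$\|As+f\|\le(1-\tau+\tau\varepsilon)\|f\|,\qquad\|As\|\le\tau(1+\varepsilon)\|f\|.\qquad\square$$

## 4 Lower bounds

In this section, $d\ge3$ and $N\ge3$ are integers and $n=N^d$. Let $P$ be the transition matrix of the simple random walk on the periodic grid $\{1,\dots,N\}^d$. We consider the model problem

$$A=I-\zeta P,\qquad\zeta=1-N^{-2}, \tag{4.1}$$

which is a scaled difference approximation of a periodic reaction-diffusion operator. We use the standard estimate

$$P^t(v,w)\le c(1+t)^{-d/2},\qquad0\le t\le N^2, \tag{4.2}$$

which follows by diagonalizing $P$ in the Fourier basis. The largest entry of $P^t$ does not increase with $t$. Hence the diagonal entries of $A^{-1}=\sum_t\zeta^tP^t$ are at most $c+cN^{2-d}$. Thus $A/2$ satisfies A1 - A3 with constants depending only on $d$.

Let $\mathbf 1$ be the vector of ones. We require only that

$$\mathbf 1^TC\mathbf 1\le\kappa\,\mathbf 1^TA\mathbf 1=\kappa n/N^2. \tag{4.3}$$

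Since $A\mathbf 1=N^{-2}\mathbf 1$, condition (1.2) implies (4.3) with $\kappa=1/(1-\varepsilon)$. Condition (4.3) also holds if $C$ is symmetric positive definite and the ratio of the extreme eigenvalues of $C^{-1}A$ is at most $\kappa$. Indeed, $A$ and $C$ have the same diagonal, so the largest eigenvalue is at least 1.

Fix any decomposition in the sense of Definition 1, and number the vertices in the order of elimination. Let $\mathcal P$ be the set of off-diagonal positions in which $L$ or $U$ is nonzero. A walk of length $t$ along grid edges has the *weight* $(\zeta/(2d))^t$.

**Definition 2** *A walk $x_0,\dots,x_t$ with $x_0\ne x_t$ is an arch if all its interior vertices are smaller than both ends. An arch is lost if $(x_0,x_t)\notin\mathcal P$. A walk is good if none of its contiguous segments is a lost arch. It is almost good if no proper contiguous segment is a lost arch.*

The following argument is a weighted version of the description of fill by paths (Ref.20). We denote by $(x_t)_{t\in\mathbb Z}$ the stationary random walk. Given $x_0$, its past and future are independent simple random walks.

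**Lemma 4** *Let (4.3) hold and $t\le N^2/2$. Then the probability that $x_0,\dots,x_t$ is not good is at most $2\kappa t/N^2$.*

**Proof** (a) For $v,w\ge k$, let $W_k(v,w)$ be the total weight of the almost good walks of positive length from $v$ to $w$ whose interior vertices are smaller than $k$. We show by induction that the computed matrix before the elimination of $k$ is $I-W_k$. For $k=1$, this is (4.1).

Let $v,w>k$. Consider a walk from $v$ to $w$ which visits $k$ and has no larger interior vertex. Cut it at its visits to $k$. We obtain an arch from $v$ to $k$, some loops at $k$, and an arch from $k$ to $w$. A proper segment of the walk has an end which is at most $k$. If this segment is an arch, its interior avoids $k$, so it lies in one piece. Therefore the walk is almost good exactly when all the pieces are good.

The loops are first returns to $k$, so $W_k(k,k)\le\zeta<1$. Summing over their number, we get

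$$W_{k+1}(v,w)=W_k(v,w)+\frac{\hat W_k(v,k)\hat W_k(k,w)}{1-W_k(k,k)},$$

where $\hat W_k$ equals $W_k$ on $\mathcal P$ and is zero elsewhere. This is the update (2.1).

(b) The matrix $A-C$ consists of the discarded entries. By (a), $\mathbf 1^T(C-A)\mathbf 1$ is therefore the total weight of all almost good lost arches. By (4.3), this weight is at most $\kappa n/N^2$.

A walk which is not good contains such an arch, namely its shortest lost arch. A given walk of length $l\le t$ occurs at a given starting time with probability $(2d)^{-l}/n$. This is at most $2/n$ times its weight, because $\zeta^l\ge1/2$. It remains to sum over the arches and the $t$ starting times. □

The next lemma shows that long arches are unavoidable in every ordering. Its proof uses the decomposition of a walk at its maximum, as in Sparre Andersen's fluctuation theory (Ref.21, Chapter XII). Put

$$g_t(v)=\mathbb P(x_1,\dots,x_t<v\mid x_0=v),\qquad|g|^2=\frac1n\sum_vg(v)^2.$$

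We call a time $j$ a *$t$-peak* if $x_i<x_j$ whenever $0<|i-j|\le t$.

**Lemma 5** *We have $|g_t|^2\le1/(t+1)$ for all $t\ge0$. There are constants $0<c_3\le1/2$ and $T_0\ge3$, depending only on $d$, such that*

$$|g_T|\ge2c_3/\sqrt T\quad\text{for all integers }T\text{ with }T_0\le T\le N^2/4.$$

**Proof** The probability that a given time is a $t$-peak is $|g_t|^2$. At most one of $t+1$ consecutive times is a $t$-peak, which proves the first assertion. Since $|g_t|$ is nonincreasing,

$$b_r:=\sum_{j=0}^r|g_j||g_{r-j}|\le4\sqrt{r/2+1}\;|g_{\lceil r/2\rceil}|\le4. \tag{4.4}$$

Let $j$ and $j+l$ be the first and last times at which $x_0,\dots,x_{4T}$ attains its maximum $v$. Summing over $j,l,v$ and using (4.2), we obtain

$$1\le\sum_{l=0}^{4T}\sum_{j=0}^{4T-l}\frac1n\sum_vg_j(v)P^l(v,v)g_{4T-l-j}(v)\le c\sum_{l=0}^{4T}(1+l)^{-d/2}b_{4T-l}.$$

By (4.4), the terms with $l\le2T$ contribute at most $c\sqrt T|g_T|$. The others contribute at most $cT^{1-d/2}$, which is less than $1/2$ if $T_0$ is sufficiently large. □

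**Theorem 3** *Let $d\ge3$ and $1\le\kappa\le N^2$. Every ILU decomposition of (4.1) in the sense of Definition 1 which satisfies (4.3), with any ordering and any dropping rule, has*

$$\mathrm{size}\ge c\,n\,(N^2/\kappa)^{d/2-2},\qquad\mathrm{work}\ge c\,n\,(N^2/\kappa)^{d-3}.$$

*If the ordering is lexicographic, then moreover*

$$\mathrm{size}\ge c\,n\,(N^2/\kappa)^{(d-1)/2}.$$

*Here $c>0$ depends only on $d$.*

**Proof** (a) Let $K=\lceil c_3^{-2}\rceil$ and $T=\lfloor c_4N^2/\kappa\rfloor$, where $c_4>0$ depends only on $d$ and satisfies $4(2K+1)c_4\le c_3^2$. If $T<T_0$, all the assertions follow from $\mathrm{size},\mathrm{work}\ge n$. Assume that $T\ge T_0$.

Let $\tau_\pm=\min\{t\ge1:x_{\pm t}\ge x_0\}$, and let $\mathcal G$ be the event that both $\tau_+$ and $\tau_-$ lie in $(T,KT]$. By conditional independence and Lemma 5,

$$\mathbb P(\mathcal G)=|g_T-g_{KT}|^2\ge(|g_T|-|g_{KT}|)^2\ge c_3^2/T.$$

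Let $\mathcal B$ be the event that $\mathcal G$ occurs but the walk on $[-KT,KT]$ is not good. On $\mathcal G$, time 0 is a $T$-peak. Hence the translates of $\mathcal B$ by $0,\dots,T-1$ are disjoint. Each of them implies that the walk on $[-KT,(K+1)T]$ is not good. Lemma 4 gives

$$T\,\mathbb P(\mathcal B)\le2\kappa(2K+1)T/N^2\le c_3^2/2.$$

Thus $\mathbb P(\mathcal G\setminus\mathcal B)\ge c_3^2/(2T)$.

(b) Suppose that $\mathcal G\setminus\mathcal B$ occurs and $x_0=v$. The segment $x_0,\dots,x_{\tau_+}$ either returns to $v$ or is an arch which is not lost. In both cases $x_{\tau_+}$ belongs to the support of row $v$ of $U$. Similarly, $x_{-\tau_-}$ belongs to the support of column $v$ of $L$.

By (4.2), a walk from $v$ visits a given vertex during $(T,KT]$ with probability at most $cT^{1-d/2}$. Since the past and future are conditionally independent,

$$\frac{c_3^2}{2T}\le\frac1n\sum_v\min\left(1,\,c\,l_vT^{1-d/2}\right)c\,u_vT^{1-d/2}.$$

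The two terms of the minimum give, respectively,

$$\sum_vu_v\ge cnT^{d/2-2},\qquad\sum_vl_vu_v\ge cnT^{d-3}.$$

These are the first two assertions.

(c) Let the ordering be lexicographic, and call the vertices whose leading coordinate is $N$ the top layer. The leading coordinate of the walk is a lazy one-dimensional random walk with a uniform starting point. It visits $N$ during $[-KT,(K+1)T]$ with probability at most $c\sqrt{KT}/N$. We take $c_4$ so small that this is at most $c_3^2/4$. The translation argument of (a) then shows that, with probability at least $c_3^2/(4T)$, the event $\mathcal G\setminus\mathcal B$ occurs and neither $x_0$ nor $x_{\tau_+}$ lies in the top layer.

If $v$ is outside the top layer, a walk which stays below $v$ never reaches the next layer. Hence $g_t(v)\le c/\sqrt t$ for $t\ge1$, by the reflection principle. Let $v\le w$ be outside the top layer, $T<t\le KT$ and $j=\lfloor T/3\rfloor$. Splitting the walk at times $j$ and $t-j$ and reversing its last part, we get

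$$\mathbb P(\tau_+=t,\ x_t=w\mid x_0=v)\le g_j(v)\,g_j(w)\max_{y,y'}P^{t-2j}(y,y')\le cT^{-1-d/2}.$$

We sum over $t$ and over the at most $u_v$ possible vertices $w$. We then multiply by $\mathbb P(\tau_->T\mid x_0=v)\le cT^{-1/2}$ and average over $v$. This gives

$$\frac{c_3^2}{4T}\le\frac cnT^{-(d+1)/2}\sum_vu_v,$$

which proves the last assertion. □

For fixed $\varepsilon$ in (1.2), Theorem 3 and the trivial bound $n$ give

$$\mathrm{size}=\Omega\big(n^{\max(1,2-4/d)}\big),\qquad\mathrm{work}=\Omega\big(n^{\max(1,3-6/d)}\big).$$

By Theorem 2, Algorithm 1 is therefore optimal for (4.1), up to logarithmic factors, among all the decompositions of Definition 1. The ordering is essential. For $d=3$, the lexicographic ordering needs $\Omega(n^{5/3})$ entries, whereas a random ordering needs $O(n\ln^{9/2}n)$. Theorem 3 does not cover modified decompositions, which add the discarded entries to the diagonal.
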